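# ReLU Networks Attain the Entropy Numbers of Smoothness Classes in Every Monotone Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks of width $N$ and depth $L$ with bounded parameters have a capacity of order $\kappa=N^2L^2\log N$ bits. We show that, up to constants and an additive term $N^{-L}$, they approximate Sobolev, Besov, Hölder and compositional classes as well as the best code with $\kappa$ bits, in every monotone norm. This covers $L_p(\mu)$ for every probability measure $\mu$, the uniform norm on every compact set, and worst-case errors over families of measures. The constants do not depend on the norm, and the proof does not require the optimal rate to be known. For Besov classes $B^s_{q,\theta}$ on $[0,1]^D$, the statement holds if and only if $s>D/q$. For $s<D/q$, it fails by a power of $\log\kappa$ for a single absolutely continuous measure. In nonparametric regression, the result implies that least squares over networks attains every rate $n^{-\gamma}$, $\gamma<1$, that any estimator attains for the given design.

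## 1. Introduction

The entropy number $e_\kappa(\mathcal K)$ of a function class $\mathcal K$ is the smallest worst-case error of an approximation scheme that uses $\kappa$ bits (Kolmogorov and Tikhomirov, 1959). The scheme may be tailored to the class and to the error norm, and its decoder is unrestricted. ReLU networks of width $N$ and depth $L$ with bounded parameters can be described by $\kappa\asymp N^2L^2\log N$ bits (Ou and Bölcskei, 2024). Hence $e_\kappa(\mathcal K)$ is the best accuracy one can expect from them.

Following Yarotsky (2018), Lu et al. (2021) and Shen et al. (2022), Nagler (2026) showed that networks reach this accuracy for Hölder balls in the uniform norm on a cube. Siegel (2023) and Yang (2025) come within logarithmic factors for Sobolev and Besov balls under Lebesgue measure. Bounds with logarithmic losses are also known for low-dimensional sets (Nakada and Imaizumi, 2020; Nagler and Langer, 2026) and for compositional models (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Elbrächter et al. (2021) transfer optimal exponents from classical dictionaries to networks.

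| Reference | Class | Error norm | Error |
|---|---|---|---|
| Shen et al. (2022) | Hölder, $s\le1$ | uniform on the cube | $\kappa^{-s/D}$ |
| Yang (2025) | Sobolev, Besov | Lebesgue $L_p$ | $(NL)^{-2s/D}$ |
| Nagler and Langer (2026) | Hölder | uniform on a $d$-dimensional set | $(NL)^{-2s/d}$, with extra depth |
| Nagler (2026) | Hölder | uniform on the cube | $\kappa^{-s/D}$ |
| This article | Sobolev, Besov, Hölder, compositional | any monotone norm | $e_\kappa(\mathcal K)+N^{-L}$ |

*Table 1: Errors, up to constants, for width $O(N)$ and depth $O(L)$.*

Each earlier result starts from a known rate and builds a network to match it. For a general data distribution there may be no rate to start from. The error then depends on how the singularities of the target interact with the places where the measure concentrates. Even for the classical widths of Sobolev embeddings, determining the exponent requires multifractal analysis of the measure (Kesseböhmer and Wiegmann, 2023; Kesseböhmer and Niemann, 2024). We ask whether one network class can nevertheless compete with the best code for every distribution.

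*Main results.* Let $\mathcal K$ be a Hölder ball, a Sobolev or Besov ball with smoothness $s>D/q$, or a class of compositions. For every monotone norm and every $f\in\mathcal K$, we find a network $\phi$ of width $O(N)$ and depth $O(L)$, with parameters in $[-1,1]$, such that
$$\|f-\phi\|\le C\,e_\kappa(\mathcal K)+N^{-L}.$$
The constants are the same for all norms. The condition $s>D/q$ is sharp. Special cases address the two questions of Nagler (2026, Section 5) on structured targets, which concern compositions and low-dimensional sets.

The main step is a statement about entropy alone. Any cover of $\mathcal K$ by $2^\kappa$ balls forces every $f\in\mathcal K$ to have an equally accurate piecewise polynomial approximation on a tree with $O(\kappa)$ nodes. We prove this for $L_1(\mu)$ by testing the cover against two random functions built from the local oscillations of $f$. Duality then gives every monotone norm. The second step stores the tree and its polynomials in a network at a constant number of bits per node.

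*Outline.* Section 2 fixes definitions and Section 3 states the results. Section 4 explains the argument, and Section 5 discusses its limits. The appendices contain the proofs.

## 2. Setup and Notation

Let $I=[0,1]^D$, and let $|\cdot|$ be the maximum norm. Cubes are closed and axis-parallel, $\ell(Q)$ is the side length of $Q$, and $3Q$ is its concentric triple. We write $B(x,r)=\{y:|y-x|\le r\}$, and $\mathcal N(r,E)$ for the least number of such balls covering $E$, with $\mathcal N(r,\emptyset)=0$. The polynomials of degree at most $m$ form the space $\Pi_m$.

The Hölder norm of order $s>0$ bounds all derivatives up to order $m=\lceil s\rceil-1$ and the $(s-m)$-Hölder constants of those of order $m$. For $1\le q,\theta\le\infty$, the Besov norm on $\mathbb R^D$ is
$$\|f\|_{B^s_{q,\theta}}=\|f\|_q+\Big\|\Big(2^{js}\sup_{|h|\le2^{-j}}\|\Delta_h^{\lfloor s\rfloor+1}f\|_q\Big)_{j\ge0}\Big\|_{\ell_\theta}.$$
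A *ball* consists of the restrictions to $I$ of the continuous functions whose norm is at most a given positive number.

**Definition 2.1 (Networks).** The class $\mathcal F(N,L,B)$ consists of the functions on $I$ computed by fully connected networks with activation $\sigma(t)=\max\{t,0\}$, at most $L$ hidden layers of width at most $N$, and parameters in $[-B,B]$. Throughout, $N\ge2$, $L\ge1$ and $\kappa=N^2L^2\log N$.

Rounding the parameters gives the standard bound on uniform covering numbers (Ou and Bölcskei, 2024, Theorem 2.1): for $B\ge1$ and $0<\varepsilon<1$,
$$\log\mathcal N_\infty(\varepsilon,\mathcal F(N,L,B))\le C_D\,N^2L\big(L\log(NB)+\log(1/\varepsilon)\big).\tag{2.1}$$

**Definition 2.2 (Monotone norm).** A monotone norm is a seminorm on $C(I)$ with $\|1\|\le1$ such that $|u|\le|v|$ implies $\|u\|\le\|v\|$.

Examples are $L_p(\mu)$ for a probability measure $\mu$ and $p\ge1$, the maximum over a compact set, and normalized Orlicz and Lorentz norms. Any supremum of monotone norms is monotone.

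**Definition 2.3 (Entropy numbers).** For real $k\ge1$, let $e_k(\mathcal K)$ be the infimum of all $\varepsilon$ such that $\mathcal K$ is covered by at most $2^k$ balls of radius $\varepsilon$ with centers in $C(I)$. We also write $\mathcal E(\mathcal K,\mathcal G)=\sup_{f\in\mathcal K}\inf_{g\in\mathcal G}\|f-g\|$.

The *core* $Q^\circ$ of a cube is the concentric cube of side $(1-\frac1{4D})\ell(Q)$. It has at least $3/4$ of the volume of $Q$. Fix a smooth product function $0\le\psi\le1$ that is supported in the interior of $I$, equals one on $I^\circ$, and has derivatives of order $j$ bounded by $C_jD^j$. Let $\psi_Q$ be its rescaled copy on $Q$.

**Definition 2.4 (Regular class).** Fix $0<\alpha\le a$, $m\in\mathbb N_0$ and $\Gamma\ge1$. A *gauge* is a positive function $\omega$ on the cubes of $\mathbb R^D$ with
$$\Big(\frac{\ell(Q')}{\ell(Q)}\Big)^{\alpha}\le\frac{\omega(Q')}{\omega(Q)}\le\Big(\frac{\ell(Q')}{\ell(Q)}\Big)^{a}\qquad\text{whenever }Q\subset Q'.\tag{2.2}$$
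A class $\mathcal K\subset C(I)$ is *regular* if each $f\in\mathcal K$ has a gauge $\omega$ with the following properties.

- **(R1)** We have $\|f\|_\infty\le\omega(I)\le\Gamma$. For each cube $Q\subset I$ there is $P\in\Pi_m$ with $|f-P|\le\omega(Q)$ on $Q$.
- **(R2)** The class $\mathcal K$ contains every finite sum $\sum_it_i\,\omega(Q_i)\psi_{Q_i}$ with $\ell(Q_i)\le1$ and $\sum_i|t_i|\mathbf 1_{\operatorname{int}Q_i}\le1/\Gamma$.

The gauge may depend on $f$, but $\alpha,a,m,\Gamma$ may not. Write $\omega(x,r)=\omega(B(x,r))$. By (2.2), this function is continuous, and $\omega(x,r)\le2^a\Gamma r^\alpha$ for $x\in I$ and $r\le1$. Two intersecting cubes of equal size have gauges within a factor $2^a$ of each other.

**Definition 2.5 (Compositional class).** For $i=1,\dots,J$, fix a set $S_i\subset\{1,\dots,D+i-1\}$ of size $d_i\ge1$ and a ball $\mathcal K_i$ on $[0,1]^{d_i}$. The ball is a Hölder ball of order $s_i>0$ or a Besov ball with $s_i>d_i/q_i$. Write $j\to i$ if $D+j\in S_i$. We assume that every $j<J$ has a successor, and that $s_i>1+d_i/q_i$ at Besov nodes that have a predecessor. The class consists of all functions $f(x)=x_{D+J}$ obtained from
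$$x_{D+i}=g_i(x_{S_i}),\qquad g_i\in\mathcal K_i,\qquad 0\le g_i\le1\text{ for }i<J.$$

## 3. Main Results

### 3.1 Optimal Approximation

Hölder balls, Besov balls with $s>D/q$, and balls of $W^k_q$ with $q>\max\{1,D/k\}$ are regular (Proposition 4.1).

**Theorem 3.1 (Entropy optimality).** *Let $\mathcal K$ be a regular class or a compositional class. There are constants $A,C$ such that, for every monotone norm and all $N,L$,*
$$\mathcal E\big(\mathcal K,\mathcal F(AN,AL,1)\big)\le C\,e_\kappa(\mathcal K)+N^{-L}.\tag{3.1}$$
*Conversely, for each $b\ge0$ there is $A'=A'(b,D)$ with*
$$\mathcal E\big(\mathcal K,\mathcal F(N,L,N^b)\big)\ge e_{A'\kappa}(\mathcal K)-N^{-L}.\tag{3.2}$$
*For regular classes with fixed $\alpha,a,m$, the constants $A$ and $C$ are bounded by polynomials in $D$ and $\Gamma$. For Hölder unit balls they are polynomial in $D$.*

Since $\kappa\le N^{5L}$, replacing $L$ by a fixed multiple makes the additive terms smaller than any prescribed negative power of $\kappa$. Every estimate $e_k(\mathcal K)\asymp k^{-\gamma}(\log k)^\delta$ with $\gamma>0$ therefore gives the exact order of network approximation.

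For example, let $\mu$ be Ahlfors regular of dimension $0<d<D$. In $L_p(\mu)$, Besov balls with $s>D/q$ have $e_k\asymp k^{-\gamma}$ with $\gamma=(s-(D-d)/q)/d$ (Triebel, 1997, Section 20). The network error is thus of exact order $\kappa^{-\gamma}$. Theorem 3.1 applies just as well when the entropy numbers are unknown or do not decay at a regular rate.

The next result locates the boundary of this phenomenon.

**Theorem 3.2 (Sharpness).** *Let $s>0$, and let $\mathcal B$ consist of the functions in the unit ball of $B^s_{q,\theta}$ that are bounded by one on $I$.*

*(a) Inequality (3.1) holds for $\mathcal B$, with constants independent of the monotone norm, if and only if $s>D/q$.*

*(b) If $s<D/q$, there are $\gamma>0$ and a probability measure $\mu$, with a Lebesgue density bounded away from zero, such that in $L_1(\mu)$*
$$e_\kappa(\mathcal B)\lesssim\kappa^{-\gamma}\qquad\text{and}\qquad\mathcal E\big(\mathcal B,\mathcal F(N,L,1)\big)\gtrsim(\kappa/\log\kappa)^{-\gamma}$$
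*whenever $\kappa$ is sufficiently large.*

A code designed for $\mu$ knows where $\mu$ concentrates, whereas a network must store this information. When $s>D/q$, the information costs no more than the function itself. When $s<D/q$, it can cost more. The proof of (b) uses only the covering bound (2.1), so it applies to any family of approximators of this capacity that is fixed before $\mu$.

### 3.2 Statistical Consequence

Let $Y_i=f_0(X_i)+\xi_i$ for $i=1,\dots,n$, with independent $X_i\sim P$ on $I$ and independent errors $\xi_i\sim N(0,\varsigma^2)$. The minimax risk for the design $P$ and its running average are
$$R_n=\inf_{\tilde f}\sup_{f_0\in\mathcal K}\mathbb E\|\tilde f-f_0\|^2_{L_2(P)},\qquad\bar R_n=\frac1n\Big(1+\sum_{i=0}^{n-1}R_i\Big).$$
The estimators $\tilde f$ may depend on $P$.

**Theorem 3.3 (Regression).** *Let $\mathcal K$ be as in Theorem 3.1, with members bounded by $B$, and fix $t>0$. There are $A,C$, independent of $P$ and $n$, with the following property. Suppose that $\kappa\ge n\bar R_n$ and $N^{tL}\ge n$. Let $\mathcal G$ be the class $\mathcal F(AN,AL,1)$ with outputs clipped to $[-B,B]$, and let $\hat f\in\mathcal G$ minimize the empirical mean squared error up to $\kappa/n$. Then*
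$$\sup_{f_0\in\mathcal K}\mathbb E\|\hat f-f_0\|^2_{L_2(P)}\le C\kappa/n.$$

If $R_n\lesssim n^{-\gamma}$ with $0<\gamma<1$, then every architecture with $n\bar R_n\le\kappa\asymp n^{1-\gamma}$ has risk $O(n^{-\gamma})$. For any design, $N=2$ and a suitable depth give risk $O(\bar R_n+n^{-1}\log^2n)$.

## 4. Construction and Proof Ideas

In Propositions 4.2 and 4.4 and their proofs, $A$, $C$ and $1/c$ may change from line to line. They are bounded by polynomials in $D$ and $\Gamma$ that depend only on $\alpha,a,m$ and on the exponent $\beta$ introduced below.

### 4.1 Gauges

A Besov function may be rough in a few places and smooth elsewhere. Its gauge records this pattern. Property (R2) says that the class contains many other functions with the same pattern. A cover of the class must approximate all of them, and this is how it gives information about $f$.

**Proposition 4.1 (Regular classes).** *The following classes are regular, as is every class lying between two balls of one of these norms.*

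1. *Hölder balls, with $\alpha=a=s$. For the unit ball, $\Gamma$ is polynomial in $D$.*
2. *Balls of the norm $\sum_{|\nu|_1\le k}\|\partial^\nu f\|_X$. Here $X$ is a Banach function space on $\mathbb R^D$ on which $M_rF=(M|F|^r)^{1/r}$ is bounded for some $r\ge1$ with $r>D/k$, and $M$ is the Hardy–Littlewood maximal operator.*
3. *Besov balls with $s>D/q$, with any $\alpha\in(0,s-D/q)$.*

Part 2 includes $X=L_q$ for $q>\max\{1,D/k\}$. It also includes the weighted, Orlicz and variable-exponent spaces that satisfy the maximal inequality.

### 4.2 From Covers to Profiles

A *profile* is a continuous function $\rho\colon I\to(0,\infty)$, read as a local mesh size. Its *cost* is
$$\operatorname{cost}(\rho)=\sum_{j\ge0}\mathcal N\big(2^{-j},\{\rho\le2^{-j}\}\big).$$
Up to constants, this is the size of a dyadic tree that refines to scale $\rho(x)$ near each $x$. Interior nodes are counted, so the cost includes the bits needed to locate the fine cells.

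**Proposition 4.2 (Profiles from covers).** *Let $\mathcal K$ be regular, and let $\omega$ be the gauge of one of its members. Let $0<\beta\le1$, $k\ge1$ and $\varepsilon>0$, and fix a monotone norm. Suppose that $G\subset C(I)$ has at most $2^k$ elements and that each $f\in\mathcal K$ has some $g\in G$ with $\||f-g|^\beta\|\le\varepsilon$. Then there is a profile with*
$$\operatorname{cost}(\rho)\le48k/\alpha,\qquad\big\|\omega(\cdot,\rho(\cdot))^\beta\big\|\le C\varepsilon.$$

Exponents $\beta<1$ are needed only for compositions. In $L_1(\mu)$, we take $\rho(x)$ proportional to the radius $r$ at which $\omega(x,r)^\beta\mu(B(x,r))$ reaches $\varepsilon/k$. Random signs on disjoint bumps of this size bound the error. Overlapping bumps with random real amplitudes bound the cost.

For a general norm, separation of convex sets gives a good mixture of profiles. The pointwise median of the mixture is a single profile of comparable cost and error.

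### 4.3 Searching a Linear Recurrence

Nagler (2026, Proposition 4.3) stores a smooth sequence through its higher-order differences and recovers the entry with a given index by a Taylor–Newton recursion. We replace that recursion by an arbitrary product of matrices from a finite set. We also let the recursion generate its own addresses, so the network does not need to be given an index.

**Proposition 4.3 (Search).** *Let $\mathcal A$ be a set of at most $\zeta$ square matrices of a common size at most $\zeta$, with entries in $[-\zeta,\zeta]$. Suppose that*
$$z_t=M_tz_{t-1},\qquad M_t\in\mathcal A,\qquad 1\le t\le T\le\zeta\kappa,$$
*and that $|z_t|\le N^{\zeta L}$ for $0\le t\le T$. Suppose also that the first coordinates are integers $0=y_0\le\dots\le y_T$. Then a network of width $AN$ and depth $AL$, with parameters bounded by $(AN)^A$, maps each integer $y\ge0$ to $z_{t(y)}$, where $t(y)=\max\{t:y_t\le y\}$. The constant $A$ is polynomial in $\zeta$.*

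The network stores $O(N^2L)$ intermediate states and replays one block of instructions by bit extraction (Bartlett et al., 1998; compare Vardi et al., 2022). It performs of order $\log N$ instructions per layer by tabulating all short words.

Comparisons need care, because they have precision $N^{-\zeta L}$ and cannot be amplified in every layer. We scale down the quantities that they select and amplify once, at the end.

### 4.4 From Profiles to Networks

**Proposition 4.4 (Pointwise approximation).** *Let $f$ and a gauge $\omega$ satisfy (R1), and let $\operatorname{cost}(\rho)\le\kappa$. There is $\phi\in\mathcal F(AN,AL,1)$ with*
$$|f(x)-\phi(x)|\le C\omega(x,\rho(x))+N^{-L}\qquad\text{for all }x\in I.$$

Each local polynomial is encoded by its difference from the parent polynomial, as in the tree codes of Birman and Solomjak (1967) and Cohen et al. (2001). A depth-first walk through the tree is then a recurrence of the form in Proposition 4.3. Cell boundaries are handled by a median over $2D+1$ diagonal shifts, following Hong and Kratsios (2024) and Nagler (2026).

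As an illustration, suppose that $\mathcal N(r,E)\le C_0r^{-d}$ for all $r\le1$, with $d>0$. The profile $2\max\{\delta,\operatorname{dist}(x,E)\}$ costs $O(\delta^{-d})$, so Hölder functions are approximated on $E$ at the rate $\kappa^{-s/d}$. This is consistent with the logarithmic lower bound of Nagler and Langer (2026, Proposition 3.2), which ranges over all sets of dimension $d$ without a common $C_0$.

### 4.5 Completing the Proof

Let $\mathcal K$ be regular, $f\in\mathcal K$ and $\varepsilon>e_\kappa(\mathcal K)$. Proposition 4.2 with $\beta=1$ gives a profile of cost $O(\kappa)$ with $\|\omega(\cdot,\rho)\|\le C\varepsilon$. Apply Proposition 4.4 with a fixed multiple of $L$. By monotonicity of the norm, $\|f-\phi\|\le C\varepsilon+N^{-L}$. This proves (3.1) for regular classes. Compositional classes are treated in Appendix C.1.

By (2.1), the class $\mathcal F(N,L,N^b)$ has a uniform $N^{-L}$-cover with at most $2^{A'\kappa}$ elements. Since $\|u\|\le\|u\|_\infty$, inequality (3.2) follows.

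## 5. Discussion

Above the line $s=D/q$, determining the network approximation rate under a given distribution is the same problem as determining the entropy numbers. Width and depth enter only through $\kappa$ and the term $N^{-L}$. Below the line, the two problems can have different answers.

Three questions remain. The lower bound (3.2) requires polynomially bounded parameters, and we do not settle whether larger ones help in very deep networks. We have not determined the largest possible loss for $s\le D/q$ when the measure is fixed and the rates are polynomial. Finally, norms that involve derivatives are not monotone and are outside the scope of the duality argument.

## Appendix A. Network Calculus

Call a network *small* if its width is at most $AN$, its depth is at most $AL$, and its parameters are bounded by $(AN)^A$. We use five facts.

**(N1)** The identity $u=\sigma(u)-\sigma(-u)$ carries values through layers. Hence up to $A$ small networks can be composed or run in parallel, and the result is small. Multiplication by a number of size at most $N^{AL}$ is small, using one factor of size at most $N$ per layer.

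**(N2)** A small scalar network belongs to $\mathcal F(AN,AL,1)$ for a larger $A$ (compare Nagler, 2026, Lemma A.2). Indeed, suppose it has width at most $W\ge2$, depth $H$, and parameters bounded by $W^b$ with $b\in\mathbb N$. Divide the weights of the $i$th affine map by $W^b$ and its biases by $W^{bi}$. This divides the output by $W^{b(H+1)}$. A layer with $W$ copies each of $\sigma(u)$ and $\sigma(-u)$ multiplies $u$ by $W$ using weights $\pm1$. Append $b(H+1)$ such layers.

**(N3)** For $v\ge0$, the function $\operatorname{gate}(u,v)=\sigma(u+v)-\sigma(u-v)-v$ clips $u$ to $[-v,v]$. It equals $0$ if $v=0$, and $u$ if $|u|\le v$. We apply it coordinatewise to vectors $u$. Clipping to a fixed interval likewise needs two units.

**(N4)** The median of $2D+1$ numbers is computed exactly by a small network, by sorting with pairwise maxima and minima.

**(N5)** A monomial of degree at most $k$ on $[0,1]^d$ is approximated within $3kN^{-L}$ by a network of width $(d+6)N$ and depth $4kL$ with parameters bounded by $4N$ (Nagler, 2026, Proposition 4.6, after Lu et al., 2021). Consider a polynomial of bounded degree in at most $A$ variables, with coefficients bounded by $A$, on inputs bounded by $N^{AL}$. Rescaling the variables to $[0,1]$ and enlarging $L$ by a factor $A$ gives a small network that approximates it within $N^{-L}/2$.

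**Lemma A.1 (Step functions).** *Let $0<\eta\le1$ and $M\le AN^2L$. Let $h_1\le\dots\le h_M$ be integers in $[0,1/\eta]$, and let $|c_i|\le1$. A small network maps every integer $y$ to $\eta^2\sum_ic_i\mathbf 1\{y\ge h_i\}$.*

*Proof.* By keeping a running sum, it suffices to treat $N^2$ terms with width $O(N)$ and depth $O(1)$. Arrange them in $N$ consecutive groups and index them by $(g,i)$. Compute
$$s_g=\operatorname{clip}_{[0,\eta]}\big(\eta(y+1-h_{g,1})\big)=\eta\mathbf 1\{y\ge h_{g,1}\},\qquad s_{N+1}=0.$$
The difference $\delta_g=s_g-s_{g+1}$ equals $\eta$ for the last group $g^*$ with $h_{g^*,1}\le y$, if there is one, and vanishes otherwise. Set
$$u_i=\sum_g\eta c_{g,i}\delta_g,\qquad v_i=\sigma\Big(\eta^2(y+1)-\sum_g\eta h_{g,i}\delta_g\Big).$$
Then $\operatorname{gate}(u_i,v_i)=\eta^2c_{g^*,i}\mathbf 1\{y\ge h_{g^*,i}\}$, and the gate is zero if $g^*$ does not exist. The earlier groups contribute $\sum_g\eta s_{g+1}\sum_ic_{g,i}$, and the later groups contribute nothing. ∎

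## Appendix B. Proofs of the Propositions in Section 4

### B.1 Proof of Proposition 4.1

In each case we show that the sums in (R2) have bounded norm when $\sum_i|t_i|\mathbf 1_{\operatorname{int}Q_i}\le1$. Enlarging $\Gamma$ then places them in any prescribed ball.

*Hölder balls.* Take $m=\lceil s\rceil-1$ and $\omega(Q)=C\ell(Q)^s$. Taylor's theorem gives (R1). For $\ell(Q)\le1$, the function $\ell(Q)^s\psi_Q$ has Hölder norm at most $C$. Each Hölder inequality involves at most two points, and the terms active at these points have $\sum|t_i|\le2$. This gives (R2). For the unit ball, all constants are polynomial in $D$.

*Sobolev balls.* Take $m=k-1$. Extend $f$ to $\mathbb R^D$ as in the definition of the ball, put $F=\mathbf 1_I+\sum_{|\nu|_1\le k}|\partial^\nu f|$, and set
$$\omega(Q)=C\ell(Q)^k\sup_{R\supset Q}\Big(\ell(R)^{-D}\int_RF^r\Big)^{1/r},$$
with the supremum over cubes. If $Q\subset Q'$ and $Q\subset R$, then $R\cup Q'$ lies in a cube of side
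$$\ell(R)+\ell(Q')-\ell(Q)\le\ell(R)\,\ell(Q')/\ell(Q).$$
This proves (2.2) with $\alpha=k-D/r$ and $a=k$.

On $Q$ we have $\omega(Q)\le C\ell(Q)^kM_rF$. Taking $Q=I$ and the norm in $X$ bounds $\omega(I)$. The Sobolev embedding and the Bramble–Hilbert lemma give the rest of (R1). The same inequality bounds all derivatives of order at most $k$ of a sum in (R2) by $CM_rF$, which has bounded norm in $X$.

*Besov balls.* Take $m=\lfloor s\rfloor$, $a=m+1$, $\delta=s-D/q$ and $0<\alpha<\delta$. Let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$ in $\mathbb R^D$. Put $o_R(f)=\|f\|_{L_\infty(3R)}$ for $R\in\mathcal D_0$, and $o_R(f)=\inf_{P\in\Pi_m}\|f-P\|_{L_\infty(3R)}$ for smaller dyadic cubes. For $s>D/q$, the discretized form of the characterization by oscillations (Triebel, 1992, Section 3.5) is
$$\|f\|_{B^s_{q,\theta}}\asymp\|o(f)\|_b,\qquad\|o\|_b=\Big\|\big(2^{j\delta}\|(o_R)_{R\in\mathcal D_j}\|_{\ell_q}\big)_{j\ge0}\Big\|_{\ell_\theta}.$$

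Let $o$ be the sequence $o(f)$ with the entry $o_I$ increased by one. With $d=\operatorname{diam}(Q\cup R)$, define
$$K(Q,R)=\Big(\frac{\ell(Q)}d\Big)^a\Big(\frac d{\ell(R)}\Big)^\alpha,\qquad\omega(Q)=C\sup_Ro_RK(Q,R).$$
Enlarging $Q$ to $Q'$ multiplies $d$ by a factor between $1$ and $\ell(Q')/\ell(Q)$. So each $K(\cdot,R)$ satisfies (2.2), and hence so does $\omega$ once it is known to be finite.

Fix $R\in\mathcal D_i$ and a level $j$, and let $\ell^*=\max\{2^{-i},2^{-j}\}$. For $u\ge0$, at most $C(2^{u+j}\ell^*)^D$ cubes $Q\in\mathcal D_j$ have $2^u\ell^*\le d<2^{u+1}\ell^*$. Since $a-\alpha>D/q$, summing over $u$ gives
$$\|K(\cdot,R)\|_{\ell_q(\mathcal D_j)}\le C\begin{cases}2^{(i-j)\alpha},&i\ge j,\\2^{-(j-i)(a-D/q)},&i<j.\end{cases}$$
Bound the supremum over $R\in\mathcal D_i$ by the $\ell_q$ norm, and the supremum over $i$ by a sum. With $c=\min\{\delta-\alpha,a-s\}>0$, we obtain
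$$2^{j\delta}\|\omega\|_{\ell_q(\mathcal D_j)}\le C\sum_i2^{-c|i-j|}\,2^{i\delta}\|o\|_{\ell_q(\mathcal D_i)}.$$
Young's inequality gives $\|\omega\|_b\le C$, and in particular $\omega(I)\le C$. Every cube $Q\subset I$ lies in $3R$ for a dyadic cube $R$ of comparable side at most one, and then $K(Q,R)$ is bounded below. Together with $\|f\|_\infty\le o_I$, this gives (R1).

Finally, let $g$ be a sum as in (R2), and fix a dyadic cube $R$. The terms with $\ell(Q_i)\le\ell(R)$ sum to at most $C\omega(R)$ on $3R$. A larger cube that meets $3R$ has $\omega(Q_i)\le C(\ell(Q_i)/\ell(R))^{m+1}\omega(R)$. So the sum of the larger terms has derivatives of order $m+1$ bounded by $C\omega(R)\ell(R)^{-m-1}$ on $3R$. There are no larger terms when $R\in\mathcal D_0$. Taylor's theorem gives $o_R(g)\le C\omega(R)$, so $g$ has bounded Besov norm. ∎

### B.2 Proof of Proposition 4.2

In Steps 1–3, the norm is that of $L_1(\mu)$, where $\mu$ is a nonzero Borel measure on $I$ of mass at most one. Put $\lambda=\varepsilon/k$. If $F$ is a random element of $\mathcal K$ and $u>0$, a union bound and Markov's inequality give
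$$1\le2^ke^{uk}\max_{g\in G}\mathbb E\exp\Big(-\frac u\lambda\int|F-g|^\beta\,d\mu\Big).\tag{B.1}$$
For $x\in I$, define
$$r(x)=\min\Big\{1,\ \inf\{t>0:\omega(x,t)^\beta\mu(B(x,t))\ge\lambda\}\Big\}.$$
This function is bounded away from zero. It is 1-Lipschitz because $B(x,t)\subset B(y,t+|x-y|)$. The product $\omega(x,t)^\beta\mu(B(x,t))$ is less than $\lambda$ for $t<r(x)$. If $r(x)<1$, the product is at least $\lambda$ at $t=r(x)$, by right-continuity.

*Step 1: The error.* Shift the half-open dyadic cubes of side at most one by a uniform random vector in $[0,1)^D$. Among the cubes meeting $I$, take the maximal ones with $\ell(Q)\le\frac12\inf_{Q\cap I}r$. They form a finite disjoint cover of $I$. Their gauges, cores and bumps are those of their closures.

The parent of such a cube violates the condition, so $2\ell(Q)>\frac12(r(x)-2\ell(Q))$ for $x\in Q\cap I$. Hence
$$r(x)/6<\ell(Q)\le r(x)/2.$$
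For a given $x$, at most two side lengths are possible. For each of them, $x$ misses the core of its grid cube with probability at most $1/4$. Also $\omega(x,r(x))\le12^a\omega(Q)$. So, for some shift, the weights $w_Q=\omega(Q)^\beta\mu(Q^\circ)$ satisfy
$$\int\omega(x,r(x))^\beta\,d\mu\le2\cdot12^a\sum_Qw_Q.$$
Moreover $w_Q\le\lambda$, since $Q\subset B(x,\ell(Q))$ and $\ell(Q)<r(x)$.

Let $F=\Gamma^{-1}\sum_Q\pm\,\omega(Q)\psi_Q$, with independent fair signs. It belongs to $\mathcal K$ by (R2). Fix $g\in G$. As $t\mapsto t^\beta$ is subadditive, one of the two signs for $Q$ gives $\int_{Q^\circ}|F-g|^\beta d\mu\ge w_Q/(2\Gamma)$. For $u=2\Gamma$, the expectation in (B.1) is therefore at most
$$\prod_Q\frac{1+e^{-w_Q/\lambda}}2\le\exp\Big(-\sum_Q\frac{w_Q}{4\lambda}\Big).$$
Thus $\sum_Qw_Q\le4(1+2\Gamma)\varepsilon$, and
$$\int\omega(x,r(x))^\beta\,d\mu\le C\varepsilon.\tag{B.2}$$

*Step 2: A greedy sequence.* Let $K\ge8$ be a constant fixed below. Choose $z_1,z_2,\dots$ successively, with $z_i$ minimizing $r$ on the compact set
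$$\big\{x\in I:Kr(x)\le1\text{ and }Kr(x)\le|x-z_h|\text{ for all }h<i\big\}.$$
Stop when this set is empty. This happens after finitely many steps, since the points are uniformly separated.

Write $r_i=r(z_i)$, $d_1=1$, and $d_i=\min_{h<i}|z_i-z_h|$ for $i\ge2$. Then $r_1\le r_2\le\cdots$ and $d_i\ge Kr_i$. Considering the step at which a point ceases to be eligible shows that
$$Kr(x)\le1\quad\Longrightarrow\quad r_i\le r(x)\text{ and }|x-z_i|<Kr(x)\text{ for some }i.\tag{B.3}$$

Put $B_i=B(z_i,r_i)$ and $Q_i=B(z_i,d_i/4)$. Then $B_i\subset Q_i^\circ$, and $B_h\cap Q_i=\emptyset$ for $h<i$. In particular, the $B_i$ are disjoint.

If $h<i$ and $Q_h$ meets $Q_i$, then $d_i\le(d_h+d_i)/4$. Hence $d_i\le d_h/3$ and $r_i/d_i\ge3r_h/d_h$. It follows that
$$\sum_i(r_i/d_i)^{\alpha/2}\mathbf 1_{Q_i}\le(1-3^{-\alpha/2})^{-1}.$$
Let $c=4^{-\alpha}(1-3^{-\alpha/2})/\Gamma$ and $T_i=c(d_i/r_i)^{\alpha/2}$. Take independent $t_i$, uniform on $[0,T_i]$, and set
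$$F=\sum_it_i\,\omega(B_i)\psi_{Q_i}.$$
Since $\omega(B_i)\le(4r_i/d_i)^\alpha\omega(Q_i)$, property (R2) gives $F\in\mathcal K$.

Fix $g\in G$. On $B_i$ we can write $F-g=\omega(B_i)(t_i-g_i)$, where the function $g_i$ depends only on $t_1,\dots,t_{i-1}$. Let $\mu_i$ be the normalized restriction of $\mu$ to $B_i$. Since $r_i<1$,
$$\lambda^{-1}\int_{B_i}|F-g|^\beta\,d\mu\ge\int|t_i-g_i|^\beta\,d\mu_i.$$
By Jensen's inequality and Fubini's theorem,
$$\int_{\mathbb R}\exp\Big(-\int|t-g_i|^\beta\,d\mu_i\Big)dt\le C_\beta:=\int_{\mathbb R}e^{-|t|^\beta}dt.$$
Integrate out the $t_i$ in reverse order. For $u=1$, the expectation in (B.1) is then at most $\prod_iC_\beta/T_i$. Choose $K$ with $cK^{\alpha/4}\ge C_\beta$, so that $T_i/C_\beta\ge(d_i/r_i)^{\alpha/4}$. We conclude that
$$\sum_i\log(d_i/r_i)\le8k/\alpha.\tag{B.4}$$

*Step 3: The cost.* Set $\rho=2Kr$, and let $t=2^{-j-1}$ with $j\ge0$. By (B.3), the set $\{\rho\le2t\}$ lies within distance $t$ of $Z_t=\{z_i:Kr_i\le t\}$.

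The set $Z_t$ is an initial segment of the sequence. Joining each of its points to a nearest predecessor therefore gives a spanning tree. In the metric $\min\{|x-y|,t\}$, a closed walk around this tree has length at most $2\sum_{z_i\in Z_t}\min\{d_i,t\}$. Hence a subset of $Z_t$ with mutual distances greater than $t$ has at most $2\sum_{z_i\in Z_t}\min\{d_i/t,1\}$ points. For a single point this holds because $d_1=1$.

The balls of radius $2t$ around a maximal such subset cover $\{\rho\le2t\}$. Summing over dyadic $t$ and using (B.4), we get
$$\operatorname{cost}(\rho)\le2\sum_i\Big(3+\log_2\frac{d_i}{Kr_i}\Big)\le2\sum_i\log_2\frac{d_i}{r_i}\le\frac{24k}\alpha.$$
By (2.2) and (B.2), also $\int\omega(x,\rho(x))^\beta d\mu\le C\varepsilon$.

*Step 4: Duality.* Now consider a general monotone norm. Let $U\subset C(I)$ be the convex hull of the functions $\omega(\cdot,\rho)^\beta$ with $\operatorname{cost}(\rho)\le24k/\alpha$. We claim that $\Delta=\inf_{u\in U}\|u\|$ is at most $C\varepsilon$.

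Suppose $\Delta>0$, and separate $U$ from the open convex set $\{v:\|v\|<\Delta\}$. This gives a signed measure $\Lambda$ with $|\int v\,d\Lambda|\le\|v\|$ for all $v$, and $\int u\,d\Lambda\ge\Delta$ for all $u\in U$. Its total variation $\mu=|\Lambda|$ satisfies
$$\int|v|\,d\mu=\sup_{w\in C(I),\ |w|\le|v|}\int w\,d\Lambda\le\|v\|.$$
So $\mu$ is nonzero, has mass at most one, and $G$ satisfies the hypothesis in $L_1(\mu)$. Steps 1–3 give $u\in U$ with
$$\Delta\le\int u\,d\Lambda\le\int u\,d\mu\le C\varepsilon.$$

*Step 5: The median profile.* By Step 4, some finite convex combination $u=\sum_ip_i\,\omega(\cdot,\rho_i)^\beta$ has $\|u\|\le C\varepsilon$. Define the profile
$$\bar\rho=\min_{S:\ \sum_{i\in S}p_i\ge1/2}\ \max_{i\in S}\rho_i.$$
At each point, the indices with $\rho_i\ge\bar\rho$ have total weight at least $1/2$. Thus $\omega(\cdot,\bar\rho)^\beta\le2u$.

The indices with $\rho_i\le\bar\rho$ also have weight at least $1/2$. If $Z\subset\{\bar\rho\le t\}$ has mutual distances greater than $2t$, then
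$$\#Z\le2\sum_ip_i\,\#\big(Z\cap\{\rho_i\le t\}\big)\le2\sum_ip_i\,\mathcal N\big(t,\{\rho_i\le t\}\big).$$
Take $Z$ maximal and sum over $t=2^{-j}$, $j\ge1$. This gives $\operatorname{cost}(2\bar\rho)\le48k/\alpha$, so $2\bar\rho$ is the required profile. ∎

### B.3 Proof of Proposition 4.3

Add the identity matrix to $\mathcal A$, and set
$$r=\max\{1,\lfloor\log N/\log(4\zeta)\rfloor\},\qquad R=(\#\mathcal A)^r,\qquad\eta=\tfrac12N^{-\zeta L}.$$
Then $rR\le4\zeta N$, and products of at most $r$ matrices from $\mathcal A$ have entries bounded by $(4\zeta N)^2$. Number the words of length $r$ from $0$ to $R-1$.

*Step 1: Finding the block.* Pad the recurrence with identity matrices and split it into blocks of $Lr$ steps. There are at most $AN^2L$ blocks. Encode the words $w_1,\dots,w_L$ of a block by
$$d=\sum_{l=1}^L2w_l(2R)^{-l}\in[0,1).$$
As in Nagler (2026, Proposition 4.2), unused digits leave gaps between the admissible values.

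Given $y$, consider the last block whose initial time $t_0$ satisfies $y_{t_0}\le y$. Its number $d$ and the coordinates of $\eta z_{t_0}$ are step functions of $y$, with jumps of size at most one. Lemma A.1 and (N1) compute them exactly. Since the $y_t$ are nondecreasing,
$$z_{t(y)}=z_{t_0}+\sum_{t=t_0+1}^{t_0+Lr}\mathbf 1\{y_t\le y\}(z_t-z_{t-1}).\tag{B.5}$$

*Step 2: Replaying a word.* We have $2Rd=2w_1+d'$, where $d'\in[0,1)$ encodes the remaining words. Hence
$$\delta_w=\operatorname{clip}_{[0,1]}(2Rd-2w+1)-\operatorname{clip}_{[0,1]}(2Rd-2w-1)=\mathbf 1\{w=w_1\},$$
and $d'=2Rd-\sum_w2w\delta_w$. Let $M_{w,i}$ be the matrix that applies the first $i$ steps of the word $w$. From $\eta z_t$ we obtain
$$\eta z_{t+i}=\sum_w\operatorname{gate}(M_{w,i}\,\eta z_t,\ \delta_w),\qquad i=1,\dots,r,$$
because the selected vector is bounded by $1/2$. This takes $O(1)$ layers of width $O(\zeta rR)$.

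*Step 3: Accumulating.* Start a running sum at $\eta^2z_{t_0}$. For each of the $r$ new times $t$, add
$$\operatorname{gate}\big(\eta^2(z_t-z_{t-1}),\ \sigma(\eta y+\eta-\eta y_t)\big).$$
The first argument is bounded by $\eta$. The second is at least $\eta$ if $y_t\le y$, and is zero otherwise. After $L$ rounds, (B.5) shows that the sum equals $\eta^2z_{t(y)}$. Multiply it by $\eta^{-2}$, using (N1). ∎

### B.4 Proof of Proposition 4.4

*Step 1: Shifted trees.* For $v\in(-1,0]^D$, take the root cube $v+[0,2]^D\supset I$. Bisecting $j$ times gives the cubes of level $j$, with side $2^{1-j}$. They satisfy $\omega(Q)\le2^a\Gamma2^{-j\alpha}$. Fix an integer $1\le k\le AL\log N$ such that the bound $C\omega(Q)$ in (B.7) below is at most $N^{-L}/2$ at level $k$.

Let $j_0=\lceil\log_2D\rceil$. The tree $\mathcal T_v$ consists of the root and all cubes of levels $1\le j\le k$ that meet $\{\rho\le2^{-j-j_0}\}$. If $v$ is uniformly distributed, a ball of radius $2^{-j-j_0}$ meets on average at most $(1+1/D)^D\le e$ cubes of level $j$. Therefore $\mathbb E\,\#\mathcal T_v\le1+e\kappa$.

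Consider the shifts
$$v_h=v_0+\frac{h\,2^{1-k}}{2D+1}(1,\dots,1)\pmod{\mathbb Z^D},\qquad h=0,\dots,2D.$$
Each is uniform when $v_0$ is. So we can fix $v_0$ such that all $2D+1$ trees have at most $A\kappa$ nodes.

Call $x\in I$ *good* for $v$ if each coordinate of $\xi=(x-v)/2$ has distance at least $\eta=2^{-k}/(4D+2)$ from $2^{-k}\mathbb Z$. Modulo $2^{-k}$, the $2D+1$ values of a coordinate are spaced $2\eta$ apart. Thus each coordinate excludes at most one shift, and every $x$ is good for at least $D+1$ shifts.

By (N4) and (N2), it suffices to build, for each shift $v$, a small network that satisfies the claimed bound at the good points.

For a good point $x$, let $Q(x)$ be the smallest cube of $\mathcal T_v$ that contains it. If its level $j$ is less than $k$, then $\rho(x)>2^{-j-1-j_0}$. In that case $Q(x)\subset B(x,8D\rho(x))$, and so
$$\omega(Q(x))\le(8D)^a\,\omega(x,\rho(x)).\tag{B.6}$$

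*Step 2: Polynomials with integer increments.* Let $b_Q$ be the lower corner of $Q$. For $P\in\Pi_m$, let $[P]_Q$ be the largest absolute coefficient of $u\mapsto P(b_Q+\ell(Q)u)$. We have
$$[P]_Q\le C\sup_Q|P|,\qquad\sup_{3Q}|P|\le C[P]_Q.$$
The first constant depends only on $m$, since each monomial involves at most $m$ variables and the others can be set to zero.

For the root, put $\tilde Q=I$ and $F_Q=0$. For any other $Q\in\mathcal T_v$, slide $Q$ by the least amount in each coordinate to obtain a cube $\tilde Q\subset I$. Let $F_Q$ be the polynomial given by (R1) on $\tilde Q$.

In both cases $Q\cap I\subset\tilde Q$ and $Q\subset3\tilde Q$. If $Q'$ is the parent of $Q$, then $\tilde Q\subset\tilde Q'$. Consequently,
$$[F_Q]_Q\le C,\qquad[F_Q-F_{Q'}]_Q\le C\omega(Q).$$

Let $\lambda_Q$ be the power of two in $(\omega(Q)/2,\omega(Q)]$. Put $P_Q=0$ at the root, and define recursively
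$$P_Q(x)=P_{Q'}(x)+\lambda_Q\sum_{|\nu|_1\le m}n_{Q,\nu}\Big(\frac{x-b_Q}{\ell(Q)}\Big)^\nu,$$
with integers $n_{Q,\nu}$ chosen so that $[F_Q-P_Q]_Q\le\lambda_Q$. The same inequality for $Q'$ gives $[F_Q-P_{Q'}]_Q\le C\lambda_Q$. Hence, with constants independent of $k$,
$$|n_{Q,\nu}|\le C,\qquad[P_Q]_Q\le C,\qquad|f-P_Q|\le C\omega(Q)\text{ on }Q\cap I.\tag{B.7}$$

*Step 3: Addresses.* Let $\tau(t)=1-|2t-1|$, let $\tau^j$ be its $j$th iterate, and put $g_j(t)=\mathbf 1\{\tau^{j-1}(t)>1/2\}$. The map $\tau^{j-1}$ sends each dyadic interval of length $2^{1-j}$ affinely onto $[0,1]$. So $g_j$ distinguishes the two halves of that interval. For a good point, define
$$y(x)=\sum_{j=1}^k\sum_{i=1}^Dg_j(\xi_i)\,2^{D(k-j)+i-1}.$$
A cube $Q$ of level $j$ fixes the leading $Dj$ bits of this address. It therefore corresponds to an interval $J_Q$ of $2^{D(k-j)}$ integers. The intervals of its $2^D$ children partition $J_Q$.

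At good points, $\eta g_j(\xi_i)=\operatorname{clip}_{[0,\eta]}(\tau^{j-1}(\xi_i)-1/2)$. With $r=\lfloor\log_2N\rfloor$, one layer of $2^r$ units computes $\tau,\dots,\tau^r$ on $[0,1]$, with parameters $O(N)$. Repeating this $\lceil k/r\rceil\le AL$ times, we accumulate $\eta2^{-Dk}y(x)$. By (N1), a small network then computes $y(x)$ at all good points.

*Step 4: The recurrence.* Consider states
$$z=\big(y,\ w,\ b,\ \ell,\ \ell^{-1},\ \lambda,\ (c_\nu)_{|\nu|_1\le m}\big),\qquad b\in\mathbb R^D.$$
Such a state represents the polynomial $P_z(x)=\sum_\nu c_\nu((x-b)/\ell)^\nu$. Each of the following instructions is a fixed linear map of $z$:

- add $w$ to $y$;
- double or halve $w$, or double or halve $\lambda$;
- add $\pm\lambda$ to one coefficient $c_\nu$;
- double or halve $\ell$, updating $\ell^{-1}$ and the $c_\nu$ so that $P_z$ is unchanged;
- add $\pm\ell$ to one coordinate of $b$, updating the $c_\nu$ so that $P_z$ is unchanged.

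The number of instructions, the dimension, and the matrix entries are at most $A$.

Say that the state is *at $Q$* if $(w,b,\ell,\lambda)=(\#J_Q,b_Q,\ell(Q),\lambda_Q)$ and $P_z=P_Q$. To move from a cube to a child in $\mathcal T_v$, halve $\ell$, move $b$, rescale $w$ and $\lambda$, and add the increments $n_{Q,\nu}$. By (2.2) and (B.7), this takes at most $A$ instructions. The inverse instructions lead back to the parent. Neither move changes $y$.

We now define the traversal of $Q$. It starts at $Q$ with $y=\min J_Q$ and ends at $Q$ with $y=\max J_Q+1$.

- At level $k$, add $w=1$ to $y$.
- At any other level, the intervals of the children of $Q$ in $\mathcal T_v$ leave gaps in $J_Q$. Process the children and gaps in increasing order. For a child, move to it, traverse it, and return. A gap has length $g\,2^{-D}w$ with an integer $g\le2^D$. Cross it by halving $w$ a total of $D$ times, adding $w$ to $y$ according to the binary digits of $g$, and then restoring $w$.

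The traversal of the root has at most $A\,\#\mathcal T_v\le A\kappa$ steps. The coordinate $y$ runs through nondecreasing integers from $0$ to $2^{Dk}$. Every intermediate polynomial is a parent polynomial plus part of an increment, expanded on a subcube of the parent. By (B.7), all states are therefore bounded by $C2^{Dk}\le N^{AL}$.

*Step 5: Evaluation.* Let $x$ be good. There is exactly one step with $y_t\le y(x)<y_{t+1}$. It occurs while a gap of $Q(x)$ is crossed, or while $Q(x)$ is traversed at level $k$. The state at that time represents $P_{Q(x)}$.

By Step 3 and Proposition 4.3, a small network computes this state $z$. The value $P_z(x)$ is a fixed polynomial of degree at most $2m+1$ in $(x,z)$, so (N5) evaluates it within $N^{-L}/2$. The claimed bound follows from (B.6), (B.7) and the choice of $k$. ∎

## Appendix C. Proofs of the Main Results

### C.1 Proof of Theorem 3.1

By Section 4.5, only (3.1) for a compositional class remains. Constants may now depend on the class. Set $\gamma_i=\min\{s_i,1\}$, and define
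$$\beta_J=1,\qquad\beta_j=\min_{i:\ j\to i}\gamma_i\beta_i.$$
If node $i$ has a predecessor, the members of $\mathcal K_i$ are uniformly $\gamma_i$-Hölder. By Proposition 4.1, their gauges can be chosen with $\alpha\ge\gamma_i$.

Fix $\varepsilon>e_\kappa(\mathcal K)$ and $f\in\mathcal K$, with components $g_i$ and gauges $\omega_i$. Let $h_i(x)=x_{S_i}$ be the input of node $i$ in the evaluation of $f$. Then $\|u\|_i=\|u\circ h_i\|$ is a monotone norm on $C([0,1]^{d_i})$.

*Step 1: Covers of the components.* By Assouad's embedding theorem (Assouad, 1983), for $0<\gamma<1$ there are finitely many $\gamma$-Hölder functions $\chi$ on $[0,1]$ with
$$|t-t'|^\gamma\le\max_\chi|\chi(t)-\chi(t')|.$$
For $\gamma=1$, the identity has this property.

Choose a path from $i$ to $J$ that attains $\beta_i$. At each later node $l$ of the path, use one of the functions $\chi$ for the exponent $\gamma_l$, applied to the output of the preceding node. After an affine normalization, these functions take values in $[0,1]$ and belong to $\mathcal K_l$. Composing them gives a bounded number of maps $\Psi_1,\dots,\Psi_M$ with
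$$|t-t'|^{\beta_i}\le C\sum_l|\Psi_l(t)-\Psi_l(t')|.$$
For $i=J$, take only the identity.

Choose $c_0,c_1>0$ such that $c_0+c_1g$ lies in $\mathcal K_i$ and takes values in $[0,1]$, for all $g\in\mathcal K_i$. Keeping the nodes before $i$ as in $f$, we see that
$$\Psi_l\circ(c_0+c_1g)\circ h_i\in\mathcal K,\qquad l=1,\dots,M.$$
Fix an $\varepsilon$-cover of $\mathcal K$ with at most $2^\kappa$ balls, and label $g$ by the $M$ balls that contain these functions. Two functions with the same label satisfy $\||g-g'|^{\beta_i}\|_i\le C\varepsilon$.

Choose one representative for each label. Proposition 4.2 gives a profile $\rho_i$ with
$$\operatorname{cost}(\rho_i)\le A\kappa,\qquad\|u_i^{\beta_i}\|\le C\varepsilon,\qquad\text{where }u_i=\omega_i(h_i,\rho_i(h_i)).\tag{C.1}$$
We may assume that $\rho_i$ is 2-Lipschitz. Indeed, replacing it by $2\min_y\max\{\rho_i(y),|x-y|\}$ does not increase its cost and at most doubles its values.

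*Step 2: Propagation.* Let $\delta=N^{-A'L}$ for a large constant $A'$. Proposition 4.4 gives small networks $\phi_i$ with $|g_i-\phi_i|\le C\omega_i(\cdot,\rho_i)+\delta$. Clip them to $[0,1]$ for $i<J$, and compose them.

Let $\Delta_i(x)$ be the error at node $i$, let $\hat h_i$ be its computed input, and put $\Delta_i^*=|\hat h_i-h_i|\le1$. At a node without predecessors, $\Delta_i^*=0$. In general,
$$B(\hat h_i,\rho_i(\hat h_i))\subset B(h_i,\rho_i(h_i)+3\Delta_i^*).$$
Using (2.2), the bound $\omega_i(\cdot,r)\le Cr^{\gamma_i}$, and the Hölder continuity of $g_i$, we obtain
$$\Delta_i\le C\big(u_i+\delta+(\Delta_i^*)^{\gamma_i}\big).$$
For $j\to i$ we have $\beta_j\le\gamma_i\beta_i$ and $\Delta_j\le1$. Hence
$$\Delta_i^{\beta_i}\le C\Big(u_i^{\beta_i}+\delta^{\beta_i}+\sum_{j\to i}\Delta_j^{\beta_j}\Big).$$
By induction, $\Delta_J\le C\sum_i(u_i^{\beta_i}+\delta^{\beta_i})$, with $C$ independent of $A'$. For large $A'$, (C.1) gives $\|\Delta_J\|\le C\varepsilon+N^{-L}$. Facts (N1) and (N2) complete the proof. ∎

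### C.2 Proof of Theorem 3.2

Let $Z$ be a union of $M$ dyadic subcubes of $I$ of side $\delta$, and put $f_Z=c\sum_Q\psi_Q$, with the sum over these cubes. With $m=\lfloor s\rfloor$,
$$\|\Delta_h^{m+1}f_Z\|_q\lesssim c\,(M\delta^D)^{1/q}\min\{1,|h|/\delta\}^{m+1}.$$
So, for $q<\infty$, there is a fixed $c\in(0,1]$ such that
$$M\delta^{D-sq}\le1\quad\Longrightarrow\quad f_Z\in\mathcal B.\tag{C.2}$$

*Part (a).* If $s>D/q$, the class $\mathcal B$ lies between two Besov balls. Proposition 4.1 and Theorem 3.1 apply.

If $s\le D/q$, then $c\psi_Q\in\mathcal B$ for arbitrarily small dyadic cubes $Q$. Let $\|u\|$ be the larger of the values of $|u|$ at the center and at one corner of $Q$. Then $e_\kappa(\mathcal B)\le2^{-\lfloor\kappa/2\rfloor}$.

Given $A$ and $C$, fix $N,L$ such that $C2^{-\lfloor\kappa/2\rfloor}+N^{-L}<c/4$. The functions in $\mathcal F(AN,AL,1)$ share a Lipschitz constant. For small $Q$, their distance from $c\psi_Q$ therefore exceeds $c/3$, and (3.1) fails.

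*Part (b).* Put $\gamma=\min\{sq/(D-sq),\,s/(4D)\}$. For $j\ge0$, let $\delta_j$ be the largest power of two with $2^j\delta_j^{D-sq}\le1$. Then
$$2^j\delta_j^{D-sq}\asymp1,\qquad2^j\delta_j^D\le2^{-j\gamma}.$$
Let $Z_j$ be a union of $2^j$ distinct dyadic subcubes of $I$ of side $\delta_j$, to be chosen below. Note that $Z_0=I$. Let $\mu_j$ be the uniform distribution on $Z_j$, and set
$$\mu=(1-2^{-\gamma})\sum_{j\ge0}2^{-j\gamma}\mu_j.$$

*Step 1: The entropy bound, for any choice of the $Z_j$.* Fix $J\in\mathbb N$. For $j\le J$, put $R_j=2^{\lceil(J-j)/(2D)\rceil}$ and divide $Z_j$ into cubes of side $h=\delta_j/R_j$. For $f\in\mathcal B$, Whitney's inequality gives
$$\sum_Q\inf_{P\in\Pi_m}\|f-P\|_{L_q(Q)}^q\lesssim h^{sq}.$$
The best polynomials have bounded local coefficients, because $|f|\le1$. Round these coefficients to multiples of $R_j^{-s}$. The error in $L_1(\mu_j)$ is then at most a constant times
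$$\big(h^{sq}/(2^j\delta_j^D)\big)^{1/q}+R_j^{-s}\lesssim R_j^{-s}.$$
All rounded coefficients together need $O(\sum_{j\le J}2^jR_j^D\log(2R_j))=O(2^J)$ bits. Two members of $\mathcal B$ with the same rounded coefficients have $L_1(\mu)$ distance at most a constant times
$$\sum_{j\le J}2^{-j\gamma}R_j^{-s}+\sum_{j>J}2^{-j\gamma}\lesssim2^{-J\gamma}.$$
Hence $e_k(\mathcal B)\lesssim k^{-\gamma}$.

*Step 2: Choice of $Z_j$.* We adapt the counting bound for approximate membership tests (Carter et al., 1978). Let $M=2^j$ be large. Let $\mathcal G$ be the union of the classes $\mathcal F(N,L,1)$ with $\kappa\le c'M\log M$. By (2.1), it has a uniform $c/4$-cover $G$ with $\log\#G\le Cc'M\log M$.

Choose the $M$ cubes of $Z=Z_j$ uniformly at random, without replacement. Suppose that some $\phi\in\mathcal G$ satisfies
$$\|f_Z-\phi\|_{L_1(\mu_0)}\le\tfrac c{16}M^{-\gamma},\qquad\|f_Z-\phi\|_{L_1(\mu_j)}\le\tfrac c{16}.\tag{C.3}$$
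Take $g\in G$ within $c/4$ of $\phi$, and let $S_g=\{g>c/2\}$. The error $|f_Z-\phi|$ is at least $c/4$ on $S_g\setminus Z$. It is also at least $c/4$ on the part of the cores of $Z$ outside $S_g$. Therefore
$$\mu_0(S_g)\le2M^{-\gamma},\qquad\mu_j(S_g)\ge1/2.$$

Call a dyadic cube of side $\delta_j$ *heavy* if at least a quarter of it lies in $S_g$. By the first inequality, the heavy cubes form a fraction at most $8M^{-\gamma}$ of all such cubes in $I$. By the second, at least $M/4$ cubes of $Z$ are heavy.

For a fixed $g$, the probability that both statements hold is at most $2^M(8M^{-\gamma})^{M/4}$. If $c'$ is small and $M$ is large, the sum of these probabilities over $G$ is less than one. So we can fix $Z_j$ such that (C.3) fails for every $\phi\in\mathcal G$. This choice does not involve the sets $Z_i$ with $i\ne0,j$.

By (C.2), $f_{Z_j}\in\mathcal B$. It follows that $\mathcal E(\mathcal B,\mathcal F(N,L,1))\gtrsim2^{-j\gamma}$ whenever $\kappa\le c'2^j\log2^j$. For large $\kappa$, the smallest such $j$ has $2^j\asymp\kappa/\log\kappa$. ∎

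### C.3 Proof of Theorem 3.3

We first bound the entropy by the cumulative risk, using the standard argument of Haussler and Opper (1997) and Yang and Barron (1999). For $0\le i\le n$, choose an estimator $\tilde f_i$ based on the first $i$ observations, with maximal risk at most $R_i+1/n$.

Let $f_1,\dots,f_M\in\mathcal K$ have mutual $L_2(P)$ distances greater than $4\bar R_n^{1/2}$. The sequence $R_i$ is nonincreasing, so $R_n+1/n\le\bar R_n$. By Markov's inequality, the $f_j$ nearest to $\tilde f_n$ is the true one with probability at least $3/4$.

Let $\mathbb Q$ be the law under which $X_{i+1}\sim P$ and, given the past and $X_{i+1}$, the response has distribution $N(\tilde f_i(X_{i+1}),\varsigma^2)$. Then
$$\operatorname{KL}(\mathbb P_{f_j}\,\|\,\mathbb Q)=\frac1{2\varsigma^2}\sum_{i<n}\mathbb E_{f_j}\|\tilde f_i-f_j\|_{L_2(P)}^2\le\frac{n\bar R_n}{2\varsigma^2}.$$
Fano's inequality gives $\frac34\log M\le\log2+n\bar R_n/(2\varsigma^2)$. Since $n\bar R_n\ge1$, a maximal separated family shows that
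$$e_{C_1n\bar R_n}(\mathcal K)\le4\bar R_n^{1/2}\quad\text{in }L_2(P).$$
Apply Theorem 3.1 with a fixed multiple of $L$. It gives $\mathcal E(\mathcal K,\mathcal G)\le\varepsilon:=C_2\sqrt{\kappa/n}$, where we may take $C_2\ge1$. If $\varepsilon\ge1/2$, the theorem follows from boundedness.

Otherwise we use the oracle inequality of Ou and Bölcskei (2024, Theorem 4.1). It applies when $f_0$ and $\mathcal G$ are bounded by $B$, the approximation error is at most $\varepsilon<1/2$, and $\hat f$ minimizes the empirical risk up to $\varepsilon^2$. It states that
$$\mathbb E\|\hat f-f_0\|_{L_2(P)}^2\le C(B,\varsigma)\Big(\varepsilon^2+\frac{1+\log\mathcal N_\infty(\varepsilon^2,\mathcal G)}n\Big).$$
Here $\varepsilon^2\ge1/n\ge N^{-tL}$. So (2.1) bounds the logarithm by $C\kappa$, and the theorem follows. ∎
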